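# Cancellation of sampling errors characterizes uniformly rectifiable sets up to dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^n$ be a compact $d$-Ahlfors regular set, $d<n$. We draw independent points from balls of $S$, give them deterministic weights, and measure the error in the bounded Lipschitz distance. For $d\le 3$ we prove a dichotomy. Either $S$ is uniformly rectifiable and the errors cancel as they do in a cube, or there are balls and weights for which they do not cancel at all. This fails for every $d>3$. We also treat i.i.d. samples from a compactly supported measure of finite upper $d$-density, $2\le d\le 3$. In that case the Euclidean error bound, assumed for all weights, forces the measure to be rectifiable.

## Context

Boricaud and Buet [1] estimate the surface measure and the varifold of a $d$-dimensional set by weighted point clouds. Their geometric hypotheses play separate roles. Rectifiability makes the bias vanish. The random error is controlled by Ahlfors regularity alone, through Dudley's argument [2], which adds up the errors made at different scales. For the empirical measure this gives $N^{-1/d}$ when $d>2$ and $N^{-1/2}\ln N$ when $d=2$.

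On flat sets these errors partly cancel. Ajtai, Komlós and Tusnády [3] found the rate $\sqrt{\ln N/N}$ on the square. The upper bound holds for all laws on the square [4, 5], and exact asymptotics for uniform laws were obtained recently [6, 7]. On a Cantor set of critical dimension, Dudley's logarithm is needed [8].

These results start from a known geometry. We go in the opposite direction and recover the geometry from the cancellation, with no self-similarity or connectedness assumption. To our knowledge, this gives the first characterizations of rectifiability and uniform rectifiability by the size of sampling errors.

The closest geometric results concern Lipschitz functions on unrectifiable sets: the work of Alberti and Marchese [9] and of De Philippis and Rindler [10], Bate's perturbation theorem [11], and recent work on weak approximation by affine functions [12, 13]. We use [9, 10] for i.i.d. samples. Uniform rectifiability requires a quantitative substitute, which is Lemma 4.

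## Question

Given:

- a $d$-dimensional set $S\subset\mathbb R^n$;
- independent points $X_i\in S$ with laws $\mu_i$, and weights $m_i>0$.

**Problem:** On which sets is $\sum m_i\delta_{X_i}$ as close to its mean as it would be in a $d$-dimensional cube?

The weights are deterministic throughout. We make no claim about weights computed from the sample.

## Statistical framework

All supports have diameter at most $1$. The bounded Lipschitz distance $\beta$ between measures of equal mass is then a supremum over all $1$-Lipschitz functions.

**Definition 1** (Sampling error).
$$\mathcal E=\mathbb E\,\beta\Big(\sum_i m_i\delta_{X_i},\sum_i m_i\mu_i\Big)=\mathbb E\sup_{\operatorname{Lip}f\le1}\sum_i m_i\Big(f(X_i)-\int f\,d\mu_i\Big).$$

**Definition 2** (Regular and uniformly rectifiable sets). Let $0<d<n$ be real, let $S$ be compact of diameter $1$, and put $\nu=\mathcal H^d|_S$. The set $S$ is *$d$-Ahlfors regular* if
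$$C_0^{-1}r^d\le\nu(B(x,r))\le C_0r^d\qquad(x\in S,\ 0<r\le1).$$
It is *uniformly rectifiable* if, moreover, $d$ is an integer and a fixed fraction of the mass of each such ball lies in the image of a $d$-dimensional ball of radius $r$ under a map with a fixed Lipschitz constant [14, 15].

**Definition 3** (Cancellation modulus). Consider finitely many balls $B(x_i,r_i)\subset B(x_0,R)$, all centred on $S$, with $R\le1$. Let $\mu_i$ be the normalized restriction of $\nu$ to $B(x_i,r_i)$, and let $m_i=r_i^{d-1}$. For $D\ge1$, set
$$\omega_S(D)=\sup\Big\{R^{-d}\mathcal E:\ \sum_i r_i^d\le DR^d\Big\}.$$

Thus $D$ measures how many times, on average, the balls cover the set. The triangle inequality gives $\omega_S(D)\le2D$.

**Definition 4** (Euclidean bound). Let $d\ge2$. A probability measure $\mu$ satisfies $(E_d)$ if there is $C_\mu$ such that $\mathcal E\le C_\mu[m]_d$ for all i.i.d. samples from $\mu$ and all weights $m=(m_i)$, where
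$$[m]_2=\Big(\sum_i m_i^2\ln\frac{e\|m\|_2}{m_i}\Big)^{1/2},\qquad [m]_d=\|m\|_{d/(d-1)}\quad(d>2).$$

For $N$ weights equal to $1/N$, $[m]_d$ has the order of
$$\varrho_N=\sqrt{\ln N/N}\quad(d=2),\qquad \varrho_N=N^{-1/d}\quad(d>2).$$

## Main results

**Theorem 1.** Let $S\subset\mathbb R^n$ be $d$-Ahlfors regular, $0<d<n$.

(a) If $S$ is uniformly rectifiable, then for all $D\ge1$,
$$\omega_S(D)\le C\begin{cases}\sqrt D&d=1,\\ \sqrt{D\ln(2D)}&d=2,\\ D^{1-1/d}&d\ge3.\end{cases}$$

(b) If $d\le3$ and $S$ is not uniformly rectifiable, then $\omega_S(D)\ge cD$ for all $D\ge1$, where $c=c(n,d,C_0)>0$.

(c) For every real $d$ with $3<d<n$, there is a $d$-Ahlfors regular set that is not uniformly rectifiable and satisfies $\omega_S(D)\le CD^{1-1/d}$. It is purely unrectifiable when $d$ is an integer.

In particular, for $d\le3$, the inequality $\omega_S(D)<cD$ at a single value of $D$ forces $d$ to be an integer and $S$ to be uniformly rectifiable.

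**Theorem 2.** Let $2\le d\le3$, and let $\mu$ be a compactly supported probability measure on $\mathbb R^n$ such that
$$\limsup_{r\to0}r^{-d}\mu(B(x,r))<\infty\quad\text{for }\mu\text{-a.e. }x.$$
If $\mu$ satisfies $(E_d)$, then $d\in\{2,3\}$ and $\mu$ is $d$-rectifiable. More precisely, $\mu$ is $d$-rectifiable if and only if it is a countable convex combination of probability measures satisfying $(E_d)$.

Here $d$-rectifiable means $\mu=\theta\mathcal H^d|_S$ with $S$ countably $d$-rectifiable.

The range of $d$ in Theorem 2 cannot be enlarged. For $d>3$, all laws on the sets of Theorem 1(c) satisfy $(E_d)$. For $d<2$, summing over dyadic cubes gives $\mathcal E\le C\|m\|_2\sum_k2^{-k}2^{kd/2}\le C\|m\|_2$ for every Ahlfors regular law. Unequal weights are essential when $d=3$, since every $3$-Ahlfors regular law has the unweighted rate $N^{-1/3}$.

**Idea of the proofs.** We build Lipschitz test maps in layers. Each layer first squashes the set onto subspaces of dimension $j<d$, which leaves room for new gradient in the other directions. It then adds bumps that correlate with the sample and are long in the $j$ remaining directions. Their cost is a Dirichlet energy in $j$ variables. This cost can be made negligible exactly when $j\le2$, which explains the threshold $d=3$.

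We write $\|\cdot\|$ for the operator norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The orthogonal projections onto $V$ and $V^\perp$ are $\pi_V$ and $\pi_V^\perp$, and $\nabla_V=\pi_V\nabla$. Constants $c,C$ depend only on $n$, $d$ and the regularity constants in force, unless stated otherwise.

## Upper bounds

As in [4, 5], we smooth the sample and then use a Hilbert norm.

**Proposition 1.** Suppose that either

(i) $S$ is uniformly rectifiable, or

(ii) $d>3$ and $S$ is a rescaled copy of $K\times[0,1]^3$, where $K\subset\mathbb R^{n-3}$ is $(d-3)$-Ahlfors regular.

Let $\overline B(x_i,r_i)\subset\overline B(x_0,R)$ be centred on $S$, with $R\le1$. Let $\mu_i$ be any law on $S\cap\overline B(x_i,r_i)$. Then, for all weights and all $0<s_i\le r_i$,
$$\mathcal E\le C\sum_i m_is_i+CR^{d/2}\Big(\sum_i m_i^2\,\Gamma_i\Big)^{1/2},\qquad \Gamma_i=\int_{s_i}^{2r_i}t^{1-d}dt.\tag{1}$$

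*Proof.* It suffices to find a Hilbertian seminorm $\|\cdot\|_H$ and linear functionals $\ell_{i,x}$, for $x\in S\cap\overline B(x_i,r_i)$, with three properties:

- the test functions may be taken with $\|f\|_H\le CR^{d/2}$;
- $f(x)-\ell_{i,x}(f)$ is within $Cs_i$ of a number independent of $x$;
- $\|\ell_{i,x}\|_{H^*}^2\le C\Gamma_i$.

Indeed, independence then gives
$$\mathbb E\Big\|\sum_i m_i(\ell_{i,X_i}-\mathbb E\ell_{i,X_i})\Big\|_{H^*}^2\le C\sum_i m_i^2\Gamma_i.$$

*Case (ii).* Subtract $f(x_0)$ and cut off, so that $f$ is $3$-Lipschitz and supported in $B(x_0,2R)$. Write $x=(z,t)$ with $t\in\mathbb R^3$, and put
$$\|f\|_H^2=\int_K\int_{\mathbb R^3}|\nabla_tf|^2\,dt\,d\mathcal H^{d-3}(z)\le CR^d.$$
Let $\ell_{i,x}$ be the average over $(K\cap B(z,s_i))\times B(t,s_i)$. The Sobolev inequality $\|g\|_6\le C\|\nabla g\|_2$ in $\mathbb R^3$ gives $|\ell_{i,x}(f)|^2\le Cs_i^{-1}s_i^{3-d}\|f\|_H^2$, as required.

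*Case (i).* Let $2^{-k_0-1}<R\le2^{-k_0}$. For each $k\ge k_0$, take a maximal $2^{-k}$-separated subset of $S$. Consider the balls $B$ of radius $r_B=4\cdot2^{-k}$ centred at its points and meeting $\overline B(x_0,R)$.

Let $P_B$ be the best fitting $d$-plane for $\nu|_B$ in the least squares sense. In the normalized space $L^2(\nu|_B)$, let $o_B(f)$ be the distance from $f$ to the constants. Let $e_B(f)$ be its distance to the affine functions whose gradient is parallel to $P_B$. Define
$$\|f\|_H^2=\sum_Br_B^{d-2}e_B(f)^2+\sum_{B\text{ of level }k_0}r_B^{d-2}o_B(f)^2.$$

We use two results of David and Semmes: the geometric lemma [14] and the Dorronsoro estimate [15, Proposition III.4.2], restated in [16, Theorem 1.2]. For $1$-Lipschitz $f$, they give affine functions $A_B$ with $|\nabla A_B|\le C$ and
$$\sum_Br_B^{-2}\int_B\big(|f-A_B|^2+\operatorname{dist}(\cdot,P_B)^2\big)d\nu\le CR^d.$$
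Composing $A_B$ with the projection onto $P_B$ shows that $\|f\|_H^2\le CR^d$.

The $\tau r_B$-neighbourhood of a $(d-1)$-plane has mass at most $C\tau r_B^d$ in $B$. Hence the first $d$ eigenvalues of the covariance matrix of $\nu|_B/\nu(B)$ are at least $cr_B^2$. The affine function realizing $e_B$ therefore has gradient at most $Co_B/r_B$. For $B'\subset B$ with $r_{B'}=2^{-l}r_B$, this gives
$$o_{B'}\le C2^{-l}o_B+C2^{ld/2}e_B.$$

For $x\in S\cap\overline B(x_0,R)$, let $B_k(x)$ be the ball of level $k$ whose centre is closest to $x$. These balls decrease with $k$. Put $a_k=r_B^{d/2-1}o_B$ and $b_k=r_B^{d/2-1}e_B$ for $B=B_k(x)$. For a large fixed $l$ we obtain $a_{k+l}\le a_k/2+Cb_k$, so
$$\sum_ka_k^2\le C\|f\|_H^2.$$

Choose $k'$ with $2^{-k'-1}<r_i\le2^{-k'}$, and $k''\ge k'+3$ with $2^{-k''}$ comparable to $s_i$. Let $\ell_{i,x}(f)$ be the mean of $f$ on $B_{k''}(x)$ minus its mean on $B_{k'}(x_i)$. The latter ball contains $B_{k'+3}(x)$. Telescoping and Cauchy–Schwarz give
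$$|\ell_{i,x}(f)|^2\le C\|f\|_H^2\sum_{k=k'}^{k''}2^{-k(2-d)}\le C\Gamma_i\|f\|_H^2.\qquad\square$$

*Proof of Theorem 1(a) and (c).* Apply (1) with $s_i=D^{-1/d}r_i$. For (c), let $K$ be the product of $n-3$ copies of the symmetric Cantor set of dimension $(d-3)/(n-3)$. All blow-ups of $K$ are totally disconnected. So no blow-up of $S$ contains a $d$-plane, and $S$ is purely unrectifiable when $d$ is an integer. $\square$

For $d\ge2$, take instead $r_i=R=1$ and $s_i=(m_i/\|m\|_{d/(d-1)})^{1/(d-1)}$. Then (1) shows that **every law on a set as in Proposition 1 satisfies $(E_d)$**.

## Orthogonal increments

From now on $d\le3$, and
$$j=\lceil d\rceil-1\in\{0,1,2\},\qquad\text{so that } j<d.$$

Our test maps take values in $\mathbb R^{n+1}$. As in Nash's construction [17], the extra dimension lets us add each bump orthogonally to the current differential. Write $L_F=\max(1,\|DF\|)$.

**Definition 5** (Squashing matrix). An $n\times n$ matrix $Z$ is *$\eta$-squashing onto $V$* if, for all $v\in\mathbb R^n$,
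$$|Zv|\le\big(|\pi_Vv|^2+\tfrac14|\pi_V^\perp v|^2\big)^{1/2}+\eta|v|.$$

**Lemma 1.** Let $0<\eta\le1/2$ and $F\in C^1(\mathbb R^n;\mathbb R^{n+1})$. Suppose that $\|DF-P\|\le\eta$ on an open set $U$, where $P$ is constant and $\|P\|\le2$. Let $h$ be a unit vector orthogonal to the range of $P$.

Let $u\in C_c^\infty(U;\mathbb R^n)$ and $\psi\in C_c^\infty(U)$ satisfy $\|I+Du\|\le1+\eta$ and $|\nabla\psi|\le1/2$. Suppose that at each $x\in\operatorname{supp}\psi$ the matrix $I+Du(x)$ is $\eta$-squashing onto some $V=V(x)$. Then $F'=F+Pu+h\psi$ satisfies, on $U$,
$$L_{F'}\le4,\qquad L_{F'}\le L_F+2|\nabla_V\psi|^2+4\eta.$$

*Proof.* Put $G(x)=(x+u(x),\psi(x))$. On $\operatorname{supp}\psi$ we have
$$(\nabla\psi\cdot v)^2\le2|\nabla_V\psi|^2|\pi_Vv|^2+\tfrac12|\pi_V^\perp v|^2.$$
Hence $\|DG\|\le1+|\nabla_V\psi|^2+\eta$ throughout $U$. The matrix $[P\,|\,h]$ has norm $\max(1,\|P\|)\le\min(2,L_F+\eta)$. Both bounds now follow from $DF'=[P\,|\,h]\,DG+(DF-P)$. $\square$

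The next lemma is where $j\le2$ is needed.

**Lemma 2.** Let $\dim V=j$, $w>0$ and $\Lambda\ge e$. Consider the plate
$$T=\{y:|\pi_Vy|\le\Lambda w,\ |\pi_V^\perp y|\le w\}.$$
There is a smooth $\chi$ supported in $T$ with $0\le\chi\le c_0w$, equal to $c_0w$ on $B(0,w/2)$, and with $|\nabla\chi|\le1/2$ and $|D^2\chi|\le C/w$. Here $c_0>0$ is absolute. If a measure $\lambda$ gives mass at most $aw^d$ to every ball of radius $w$, then
$$\lambda(2T)\le Ca\Lambda^jw^d,\qquad\int|\nabla_V\chi|^2d\lambda\le\frac{Caw^d}{\ln\Lambda}.$$

*Proof.* Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$. Take
$$\chi(y)=c_0w\,\varphi\Big(\frac{|\pi_V^\perp y|}w\Big)\,\varphi\Big(\frac{\ln(|\pi_Vy|/w)}{\ln\Lambda}\Big).$$
Cut $2T$ into cells of diameter at most $Cw$, indexed by $z\in\mathbb Z^j$ with $|z|\le C\Lambda$. On the cell $z$ we have $|\nabla_V\chi|\le C/((1+|z|)\ln\Lambda)$. Since $j\le2$, $\sum_z(1+|z|)^{-2}\le C\ln\Lambda$. $\square$

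## Squashing a set that is not uniformly rectifiable

For $x\in S$ and $r\le1$, define
$$\mathfrak s(x,r)=\inf_{\dim W=j+1}\ \sup_{v,\phi}\ r^{-d}\int(\partial_v\phi)\Big(\frac{y-x}r\Big)d\nu(y).$$
The supremum is over unit vectors $v\in W$ and $\phi\in C_c^\infty(B(0,1))$ with $\|\phi\|_{C^2}\le1$. It measures the first variation of the varifold $\nu\otimes\delta_W$ in $B(x,r)$.

A half-open cube $Q$ of side $\ell(Q)$ and diameter at most $1/2$ is *$\epsilon$-bad* if it contains a ball $B(x,r)$ with
$$x\in S,\qquad r\ge\ell(Q)/12,\qquad\mathfrak s(x,r)>\epsilon.$$
Then $\nu(Q)$ is comparable to $r^d$.

A family $\mathcal F$ of cubes from one dyadic grid is *$\rho$-lacunary* if $Q'\subsetneq Q$ in $\mathcal F$ implies $\ell(Q')\le\rho\,\ell(Q)$. We write $\mathcal G_i(Q)$ for the $i$-th generation of descendants of $Q$ in $\mathcal F$, with $\mathcal G_0(Q)=\{Q\}$.

**Lemma 3.** If $S$ is not uniformly rectifiable, there is $\epsilon>0$ with the following property. For every $\rho>0$ and every integer $M\ge1$, there are a finite $\rho$-lacunary family of $\epsilon$-bad cubes and a cube $Q_0$ in it such that $\mathcal G_M(Q_0)$ has total mass at least $\nu(Q_0)/2$.

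*Proof.* A set of pairs $(x,r)$ is *Carleson* if its intersection with each $B(x_0,R)\times(0,R)$ has measure $O(R^d)$ for $d\nu\,dr/r$. We first show that $\{\mathfrak s>\epsilon\}$ is not Carleson for some $\epsilon$.

Suppose $\mathfrak s(x_i,r_i)\to0$. Along a subsequence, the measures $r_i^{-d}\nu(x_i+r_i\,\cdot)$ converge weakly to an Ahlfors regular measure $\lambda$, and their supports converge locally in the Hausdorff sense. For some $W$ of dimension $j+1$, we have $\partial_v\lambda=0$ in $B(0,1)$ for all $v\in W$. Thus $cs^d\le\lambda(B(0,s))\le Cs^{j+1}$ for small $s$, which forces $d=j+1$. Moreover, $\operatorname{supp}\lambda$ agrees in $B(0,1)$ with a union of translates of $W$.

If $d$ is not an integer, it follows that $\mathfrak s$ is bounded below. If $d$ is an integer, it follows that for every $\tau>0$, smallness of $\mathfrak s(x,r)$ makes $S$ bilaterally $\tau r$-close in $B(x,r/4)$ to a union of $d$-planes. The BAUP criterion [15, Proposition II.3.18] says that $S$ is uniformly rectifiable if, for every $\tau$, the pairs without such an approximation form a Carleson set. This proves the claim.

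We now pass to generations, as in [18]. There are $3^n$ shifted dyadic grids such that every ball of radius $r$ lies in a cube of side at most $12r$ from one of them. Split the bad cubes into finitely many $\rho$-lacunary families.

Suppose that in each family $\mathcal G_M(Q)$ always has mass at most $\nu(Q)/2$. Then the masses of all descendants of $Q$ sum to at most $2M\nu(Q)$. Each bad cube $Q$ accounts for a set of pairs of measure at most $\nu(Q)\ln12$. So $\{\mathfrak s>\epsilon\}$ would be Carleson.

Some $Q_0$ therefore violates this bound. Keep finitely many cubes of $\mathcal G_M(Q_0)$, of total mass at least $\nu(Q_0)/2$, together with their ancestors in $Q_0$. $\square$

The next lemma turns bad cubes into a squashing map. Its potential is a matrix barrier of the kind used in [19].

**Lemma 4.** Given $\epsilon>0$ and $0<\eta\le1/2$, there are an integer $A$ and $\rho_0\in(0,1/2]$ with the following property. Let $Q$ belong to a finite $\rho$-lacunary family of $\epsilon$-bad cubes, with $\rho\le\rho_0$. Then there is a map
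$$u=\sum_{i<A}\ \sum_{Q'\in\mathcal G_i(Q)}u_{Q'},\qquad u_{Q'}\in C_c^\infty(\operatorname{int}Q';\mathbb R^n),$$
such that:

1. $|D^lu_{Q'}|\le C\ell(Q')^{1-l}$ for $l=0,1,2$;
2. $\|I+Du\|\le1+\eta$ everywhere;
3. apart from cubes of total mass at most $\nu(Q)/8$, each $Q'\in\mathcal G_A(Q)$ has a $j$-dimensional subspace $V_{Q'}$ onto which $I+Du$ is $\eta$-squashing throughout $Q'$.

*Proof.* For $\|Z\|<1$, put $\Psi(Z)=\operatorname{tr}(I-Z^*Z)^{-1}$. We construct $u$ one generation at a time. Let $u_i$ be the sum over the generations below $i$, and put
$$Z_i=\frac{I+Du_i}{1+\eta/2},\qquad\Psi_0=\Psi(Z_0).$$
We will keep $\|Z_i\|<1$ everywhere. By property 1 and lacunarity, $Z_i$ oscillates by at most $C\rho$ on each cube of $\mathcal G_i(Q)$.

The set
$$\mathcal K=\{Z:\|Z\|<1,\ \Psi(Z)\le16\Psi_0,\ \sigma_{j+1}(Z)\ge1/4\}$$
is a compact subset of the open unit ball. Call $Q'\in\mathcal G_i(Q)$ *active* if $Z_i$ takes a value $Z\in\mathcal K$ on $Q'$. If $Q'$ is inactive, put $u_{Q'}=0$. Its descendants are then inactive too.

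Suppose $Q'$ is active, with ball $B(x,r)$. The matrix
$$\nabla\Psi(Z)=2Z(I-Z^*Z)^{-2}$$
has $j+1$ singular values at least $1/2$. Let $W$ be spanned by the corresponding right singular vectors. Since $Q'$ is bad, there are admissible $v\in W$ and $\phi$ with
$$\int(\partial_v\phi)\Big(\frac{y-x}r\Big)d\nu(y)\ge\epsilon r^d.$$
Choose $b$ with $\nabla\Psi(Z)^*b=v$ and $|b|\le2$. For a small $t\le1$, put
$$u_{Q'}(y)=-(1+\eta/2)\,t\,r\,\phi\Big(\frac{y-x}r\Big)b.$$
This adds $-t\,b\otimes\nabla\phi$ to $Z_i$, and $\langle\nabla\Psi(Z),b\otimes\nabla\phi\rangle=\partial_v\phi$.

For small $t$ and $\rho$, the values of $Z_i$ and $Z_{i+1}$ on $Q'$ stay in a fixed compact neighbourhood of $\mathcal K$ inside the open unit ball. Taylor's formula gives
$$\int_{Q'}\big(\Psi(Z_{i+1})-\Psi(Z_i)\big)d\nu\le\big(-t\epsilon+C_\eta t(\rho+t)\big)r^d\le-\gamma\,\nu(Q'),$$
once $t$ and $\rho_0$ are small enough. Here $\gamma=\gamma(\epsilon,\eta)>0$.

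Thus $\int_Q\Psi(Z_i)\,d\nu$ is nonincreasing. The mass of the active cubes is nonincreasing too, and since $\Psi\ge0$ its sum over all generations is at most $\Psi_0\nu(Q)/\gamma$. If $A\ge16\Psi_0/\gamma$, the active cubes of $\mathcal G_A(Q)$ have mass at most $\nu(Q)/16$. By Markov's inequality, so do the cubes on which $\Psi(Z_A)>16\Psi_0$ everywhere.

Every other $Q'\in\mathcal G_A(Q)$ contains a point where $\sigma_{j+1}(Z_A)<1/4$. At this point $I+Du$ has norm at most $1+\eta/2$ and $\sigma_{j+1}(I+Du)\le1/2$. It is therefore $\eta/2$-squashing onto the span of its first $j$ right singular vectors. For small $\rho_0$, the oscillation bound gives property 3. $\square$

## Absence of cancellation

*Proof of Theorem 1(b).* Fix $D\ge1$, and let $\epsilon$ be given by Lemma 3. With a small constant $c_1$ and then a large constant $C_1$, put
$$\Lambda=e^{C_1D},\qquad J=\lfloor c_1D\Lambda^d\rfloor\ge1,\qquad\eta=\frac1{128J}.$$
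Take $A$ and $\rho_0$ from Lemma 4. The number $\rho\le\rho_0$ will be chosen last. Apply Lemma 3 with $M=J(A+1)$, and put $R=2\operatorname{diam}Q_0$.

For $0\le b<J$, *layer $b$* consists of the cubes $Q\in\mathcal G_{b(A+1)}(Q_0)$. Lemma 4 gives a map $u^Q$ for each of them. Call the cubes $Q'\in\mathcal G_A(Q)$ that satisfy property 3 the *sites* of $Q$. The sites of each layer have total mass at least $3\nu(Q_0)/8$.

**The sample.** Let $Q'$ be a site with ball $B(x,r)$, and put $w=r/(2\Lambda)$. Let $\chi_{Q'}$ be the bump of Lemma 2 for $V_{Q'}$, translated to $x$. It is supported in $B(x,r)$.

The part of its plate inside $B(x,\Lambda_0w)$ has mass at most $C\Lambda_0^jw^d$. Since $j<d$, we can fix $\Lambda_0=\Lambda_0(n,d,C_0)\ge1$ so that this is at most half the mass of that ball. We may assume $\Lambda\ge\Lambda_0$.

Draw $X_{Q'}$ from the normalized restriction $\mu_{Q'}$ of $\nu$ to $B(x,s)$, where $s=\Lambda_0w$, and give it weight $s^{d-1}$. The variable $\chi_{Q'}(X_{Q'})$ takes each of the values $0$ and $c_0w$ with probability at least $c$. Hence
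$$\mathbb E\Big|\chi_{Q'}(X_{Q'})-\int\chi_{Q'}d\mu_{Q'}\Big|\ge cw.\tag{2}$$
Since $s^d$ is comparable to $\Lambda^{-d}\nu(Q')$,
$$\sum_{\text{sites}}s^d\le CJ\Lambda^{-d}\nu(Q_0)\le DR^d$$
if $c_1$ is small. These balls are therefore admissible in Definition 3.

**The test map.** Take $n+1$ independent copies $(X_{Q'}^\alpha)$ of the sample. For $F=(F^\alpha):\mathbb R^n\to\mathbb R^{n+1}$, put
$$\xi_{Q'}(F)=\sum_{\alpha=1}^{n+1}\Big(F^\alpha(X_{Q'}^\alpha)-\int F^\alpha d\mu_{Q'}\Big).$$

Start from $F_0=0$. Given $F_b$ and a cube $Q$ of layer $b$, let $P$ be the value of $DF_b$ at the centre of $Q$. If $\|P\|>2$, call $Q$ *blocked* and leave the map unchanged on it. Otherwise, choose a unit vector $h$ orthogonal to the range of $P$, and set on $Q$
$$F_{b+1}=F_b+Pu^Q+h\sum_{Q'\text{ site of }Q}\pm\chi_{Q'}.$$
Each sign is that of $\xi_{Q'}(h\chi_{Q'})$.

The term attached to a cube $Q''$ has size at most $C\ell(Q'')$ and second derivatives at most $C\Lambda/\ell(Q'')$. So $DF_b$ oscillates by at most $C\Lambda\rho$ on each cube of layer $b$. For small $\rho$ this is at most $\eta$, and Lemma 1 applies.

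All $F_b$ are thus $4$-Lipschitz. By Lemmas 1 and 2,
$$\int_{Q_0}(L_{F_b}-1)\,d\nu\le\frac C{\ln\Lambda}\sum_{\text{sites}}w^d+4J\eta\,\nu(Q_0)\le\Big(\frac C{C_1}+\frac1{32}\Big)\nu(Q_0)\le\frac{\nu(Q_0)}{16}$$
if $C_1$ is large. On a blocked cube $L_{F_b}\ge3/2$, so the blocked cubes of a layer have mass at most $\nu(Q_0)/8$. In every layer, the sites of the unblocked cubes therefore have mass at least $\nu(Q_0)/4$.

**The gain.** Let $Q'$ be a site of a cube $Q$ of layer $b$. The maps $F_b$ and $Pu^Q$, the vector $h$, and the event that $Q$ is blocked depend only on earlier layers. One coordinate of $h$ has modulus at least $(n+1)^{-1/2}$. By (2) and Jensen's inequality,
$$\mathbb E\,\xi_{Q'}(F_{b+1})\ge cw\,\mathbb P(Q\text{ is not blocked}).$$
Later layers change the map on $Q'$ by at most $C\rho\,\ell(Q')\le C\rho\Lambda w$. Summing over the sites,
$$\mathbb E\sum_{\text{sites}}s^{d-1}\xi_{Q'}(F_J)\ge(c-C\rho\Lambda)\,J\Lambda^{-d}\nu(Q_0)\ge cDR^d$$
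for small $\rho$. The left side is at most $4(n+1)\mathcal E$. The final constant does not depend on $\epsilon$ or $D$. $\square$

## Test functions for an i.i.d. sample

From now on $2\le d\le3$, so $j=1$ if $d=2$ and $j=2$ otherwise. Let the $X_i$ be i.i.d. with law $\mu$, and let the $\varepsilon_i$ be independent random signs. Put
$$\kappa(\delta)=\delta^{1/4}\quad(d=2),\qquad\kappa(\delta)=\big(\delta\ln(1/\delta)\big)^{1/d}\quad(d>2).$$

**Lemma 5.** Let $E$ be compact, with $\mu(E)>0$. Suppose that for some $r_0>0$,
$$\mu(E\cap B(x,r))\le ar^d\qquad(x\in\mathbb R^n,\ r\le r_0).\tag{3}$$
Let $U\supset E$ be open, and let $\dim V=j$, $\eta>0$ and $0<\delta\le1/64$. For all large $N$ there is a random $\psi\in C_c^\infty(U)$ with $|\psi|\le\eta$, $|\nabla\psi|\le1/2$ and
$$\mathbb E\int_E|\nabla_V\psi|^2d\mu\le\delta\mu(E),\qquad\mathbb E\,\frac1N\sum_{i\le N,\ X_i\in E}\varepsilon_i\psi(X_i)\ge c\,a^{-1/d}\kappa(\delta)\mu(E)\varrho_N,$$
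where $c=c(n,d)$. The function $\psi$ depends only on the pairs $(X_i,\varepsilon_i)$ with $X_i\in E$. For fixed $N$ it ranges in a bounded subset of $C^2$.

*Proof.* Condition on the set of indices with $X_i\in E$. With probability at least $1/2$ there are at least $N\mu(E)/2$ of them, and otherwise we take $\psi=0$. The normalized restriction of $\mu$ satisfies (3) with constant $a/\mu(E)$. This reduces the proof to the case $\mu(E)=1$.

*Case $d>2$.* Use Lemma 2 with
$$\Lambda=\delta^{-1/4},\qquad w^d=\frac{c\,\delta\ln\Lambda}{aN}.$$
For small $c$, every translate of $2T$ has mass at most $1/(2N)$. Let $I$ be the set of indices $i$ such that $X_i+2T$ contains no other sample point. Then $\mathbb E|I|\ge N/2$. Put
$$\psi=\sum_{i\in I}\varepsilon_i\chi(\cdot-X_i).$$
The supports are disjoint, and the energy is at most $CNaw^d/\ln\Lambda\le\delta$. The expected gain is at least $c_0w/2$, as required.

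*Case $d=2$.* Contract the line $V$ by the factor $\sqrt\delta$. The image measure satisfies (3) for small radii with $a'=Ca\delta^{-1/2}$. A $1/2$-Lipschitz function pulls back to one with $|\nabla_V\psi|^2\le\delta$. It therefore suffices to obtain the gain $c\varrho_N/\sqrt{a'}$ for the image measure, still denoted by $\mu$. We use a tree of test functions, in the tradition of [3, 4].

Fix a small $\rho=\rho(n)$, and let $r_k=\rho^kN^{-1/8}$ for $1\le k\le K$, where $K$ is maximal with $r_K\ge N^{-1/4}$. Then $K$ is comparable to $\ln N$. For large $N$, the numbers $p_k=4a'r_k^2$ lie in $[1/N,1]$.

At level $k$, choose disjoint balls $B(x_l,2r_k)$ centred on the support, with $\sum_l\mu(B(x_l,r_k))\ge c$. Each carries a rescaled smooth bump $0\le\chi_l\le r_k$, equal to $r_k$ on $B(x_l,r_k)$. Divide the balls into at most $2/p_k$ groups, each of mass at most $2p_k$.

Start from the zero map into $\mathbb R^{n+1}$. Given a map $G$ of level $k-1$, choose unit vectors $h_l$ orthogonal to the range of $DG(x_l)$. Put $U_g=\sum_{l\in g}h_l\chi_l$ for each group $g$. The children of $G$ are the maps $G+\sum_g\pm U_g$. The resulting tree is deterministic.

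Since $|D^2G|\le C/r_k$, we have $|DG^*h_l|\le C$ on $B(x_l,2r_k)$. Passing to a child therefore increases $\|DG\|^2$ by at most $C$. All maps of level $K$ are $C\sqrt K$-Lipschitz.

Let the $\boldsymbol\varepsilon_i$ be independent and uniform in $\{\pm1\}^{n+1}$, and put
$$\zeta(U)=N^{-1/2}\sum_i\boldsymbol\varepsilon_i\cdot U(X_i),\qquad\Delta_G=\sum_g|\zeta(U_g)|.$$
The variances $v_g^2=\int|U_g|^2d\mu$ satisfy $v_g^2\le2p_kr_k^2$ and $\sum_gv_g^2\ge cr_k^2$. Also
$$\mathbb E\,\zeta(U_g)^4\le3v_g^4+Cr_k^2v_g^2/N\le Cp_kr_k^2v_g^2.$$
Hölder's inequality gives $\mathbb E|\zeta(U_g)|\ge cv_g^2/(r_k\sqrt{p_k})$, and hence $\mathbb E\Delta_G\ge c/\sqrt{a'}$.

Changing one pair $(X_i,\boldsymbol\varepsilon_i)$ changes $\Delta_G$ by at most $Cr_k/\sqrt N$. By the bounded differences inequality, $\Delta_G-\mathbb E\Delta_G$ is subgaussian with parameter $Cr_k$. There are at most $\exp(C\rho^2/p_k)$ maps of level $k-1$. For small $\rho$, it follows that
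$$\mathbb E\min_G\Delta_G\ge\frac c{\sqrt{a'}}-\frac{C\rho r_k}{\sqrt{p_k}}\ge\frac c{2\sqrt{a'}}.$$

Choosing the best signs at every level gives a map $G_K$ with $\mathbb E\zeta(G_K)\ge cK/\sqrt{a'}$. One coordinate carries at least a fraction $1/(n+1)$ of this expectation. Average that coordinate over the signs belonging to the other coordinates, and divide by $C\sqrt K$. The result has gain at least $c\varrho_N/\sqrt{a'}$.

In both cases, the size of $\psi$ and the distance from its support to $E$ tend to $0$ uniformly as $N\to\infty$. $\square$

## Squashing an unrectifiable measure

We use three published facts. The first two concern the decomposability bundle $V(\mu,x)$, a measurable field of subspaces.

- **(F1)** [9, Theorem 1.1] Every Lipschitz function is differentiable along $V(\mu,x)$ at $\mu$-a.e. $x$.
- **(F2)** [9, Lemmas 7.5 and 4.12] Let $|e|=1$ and $0<\vartheta<\pi/2$. Suppose that on a Borel set $E$, the space $V(\mu,x)$ meets the cone $\{v:v\cdot e\ge|v|\sin\vartheta\}$ only at $0$. After a null set is removed from $E$, every compact $E'\subset E$ admits smooth functions $\phi$ of arbitrarily small supremum norm with
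$$0\le\partial_e\phi\le1,\qquad|\nabla_{e^\perp}\phi|\le\tan\vartheta,\qquad\partial_e\phi=1\text{ on }E'.$$
These are the width functions of Alberti, Csörnyei and Preiss.
- **(F3)** [10, Theorem 1.14] If every Lipschitz function on $\mathbb R^k$ is differentiable almost everywhere for a Radon measure, then that measure is absolutely continuous.

**Lemma 6.** Suppose that $\mu$ has positive and finite upper $d$-density almost everywhere and is not $d$-rectifiable. Then there is a compact set $E$, with $\mu(E)>0$ and satisfying (3) for some $a$, with the following property.

For every $\eta>0$, there are finitely many disjoint open sets $U_l$ of diameter at most $\eta$, compact sets $E_l\subset E\cap U_l$ of positive mass, $j$-dimensional subspaces $V_l$, and maps $u_l\in C_c^\infty(U_l;\mathbb R^n)$ such that
$$\sum_l\mu(E_l)\ge\tfrac12\mu(E),\qquad|u_l|\le\eta,\qquad\|I+Du_l\|\le1+\eta,$$
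and $\|I+Du_l-\pi_{V_l}\|<\eta$ on $E_l$.

*Proof.* By the density theorem [20, Theorem 6.9], $\mu\ll\mathcal H^d$, and $\mu$ is carried by a set of $\sigma$-finite $\mathcal H^d$ measure. So there is a compact $E$ with $\mu(E)>0$ and $\mathcal H^d(E)<\infty$, which is purely unrectifiable if $d$ is an integer. After shrinking $E$, we may assume (3).

Almost every orthogonal projection onto a $(j+1)$-dimensional subspace maps $E$ to a Lebesgue null set. This is immediate if $d<j+1$, and it is the Besicovitch–Federer theorem [20, Theorem 18.1] if $d=j+1$.

Suppose that $\dim V(\mu,x)>j$ on a subset of $E$ of positive mass. By Fubini's theorem, one of these projections, $\pi$, is surjective on $V(\mu,x)$ for all $x$ in a set $E'\subset E$ of positive mass. Applying (F1) to $g\circ\pi$, we see that every Lipschitz $g$ is differentiable $\pi_\#(\mu|_{E'})$-almost everywhere. This measure is singular, which contradicts (F3). Hence $\dim V(\mu,x)\le j$ almost everywhere on $E$.

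Up to a null set, partition $E$ into finitely many sets of small diameter, on each of which $V(\mu,x)$ lies within an angle less than $\vartheta$ of a fixed $j$-dimensional space $V_l$. Remove the null sets given by (F2) for the vectors $e$ of an orthonormal basis of $V_l^\perp$. Choose compact subsets $E_l$ carrying at least half the mass, disjoint neighbourhoods $U_l$, and cutoffs $\varphi_l\in C_c^\infty(U_l;[0,1])$ equal to $1$ near $E_l$.

With $\phi_e$ given by (F2) for $E_l$, put $u_l=-\varphi_l\sum_e\phi_e\,e$. Then
$$I+Du_l=\pi_{V_l}+\sum_e(1-\varphi_l\,\partial_e\phi_e)\,e\otimes e+O\Big(\tan\vartheta+\|\nabla\varphi_l\|_\infty\max_e\|\phi_e\|_\infty\Big).$$
Choose $\vartheta$ small first, and then the $\phi_e$ small. $\square$

## Rectifiability from weighted samples

*Proof of Theorem 2.* A rectifiable probability measure is a countable convex combination of Lipschitz images of laws on a $d$-dimensional cube. These satisfy $(E_d)$ by Proposition 1.

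For the converse, every component of a convex combination inherits finite upper density. It therefore suffices to show that a measure $\mu$ satisfying $(E_d)$ is rectifiable. Constants may now depend on $\mu$.

Symmetrization and Jensen's inequality give, for every Borel set $E$,
$$\mathbb E\sup_{|f|\le1,\ \operatorname{Lip}f\le1}\ \sum_{X_i\in E}m_i\varepsilon_if(X_i)\le2\mathcal E+\|m\|_2\le C[m]_d.\tag{4}$$

**The upper density is positive.** Otherwise, Egorov's theorem gives a compact set of positive mass that satisfies (3) for every $a>0$, with $r_0$ depending on $a$. Lemma 5 with $\delta=1/64$ then contradicts (4) for equal weights when $a$ is small.

Suppose now that $\mu$ is not $d$-rectifiable, and take $E$ from Lemma 6. Fix a large integer $J$ and put $\delta=1/(64J)$.

**The test map.** We use $J$ independent samples of sizes $N_1,\dots,N_J$, and attach an independent vector of signs $\boldsymbol\varepsilon_i\in\{\pm1\}^{n+1}$ to every point. Put
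$$\xi_b(F)=\frac1{N_b}\sum_{i\text{ in sample }b,\ X_i\in E}\boldsymbol\varepsilon_i\cdot F(X_i).$$
We construct maps $F_0=0,F_1,\dots,F_J$. Each $F_b$ depends only on the first $b$ samples and ranges in a bounded subset of $C^2$.

Given $F_{b-1}$, choose a deterministic $\eta_b\le\delta$ so small that $DF_{b-1}$ oscillates by at most $\delta$ on sets of diameter $\eta_b$. A further smallness condition is imposed below. Apply Lemma 6 with $\eta_b$. Choose open sets $U_l'$ with $E_l\subset U_l'\subset U_l$ such that
$$\|I+Du_l-\pi_{V_l}\|<\eta_b\text{ on }U_l',\qquad\mu(U_l'\setminus E_l)\le\delta\mu(E_l).$$
Take $N_b\ge e^J$ large enough for Lemma 5 to apply to every $(E_l,U_l',V_l,\eta_b,\delta)$.

Let $P_l$ be the value of $DF_{b-1}$ at a fixed point of $U_l$. If $\|P_l\|>2$, call $l$ *blocked* and do nothing on $U_l$. Otherwise, choose measurably a unit vector $h_l$ orthogonal to the range of $P_l$, with a coordinate $h_l^\alpha\ge(n+1)^{-1/2}$. Let $\psi_l$ be given by Lemma 5 for sample $b$ and the $\alpha$-th coordinates of its signs. On $U_l$, set
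$$F_b=F_{b-1}+P_lu_l+h_l\psi_l.$$

By Lemma 1, all $F_b$ are $4$-Lipschitz, and
$$\mathbb E\int_E(L_{F_b}-1)\,d\mu\le8b\delta\,\mu(E)\le\mu(E)/8.$$
We have $L_{F_{b-1}}\ge3/2$ on blocked sets. At every step, the unblocked sets $E_l$ therefore have expected total mass at least $\mu(E)/4$.

**The gain.** Conditionally on the earlier samples, the terms $F_{b-1}$ and $P_lu_l$ contribute zero to the mean of $\xi_b(F_b)$. So do the signs on which $\psi_l$ does not depend. Lemma 5 gives
$$\mathbb E\,\xi_b(F_b)\ge2c'\kappa(\delta)\varrho_{N_b},$$
with $c'>0$ independent of $J$.

Step $b$ changes the map by at most $3\eta_b$. Since $\eta_b$ is chosen after $N_1,\dots,N_{b-1}$, we can take these numbers so small that
$$\mathbb E\,\xi_b(F_J)\ge c'\kappa(\delta)\varrho_{N_b}\qquad(1\le b\le J).$$
Also $|F_J|\le3J\delta\le1$.

Give every point of sample $b$ the weight $1/(N_b\varrho_{N_b})$. If $d>2$, then $[m]_d=J^{1-1/d}$. If $d=2$, then $\|m\|_2^2=\sum_b1/\ln N_b\le1$, and so $[m]_2\le C\sqrt J$. Applying (4) to the coordinates of $F_J/4$ gives
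$$J\,\kappa\Big(\frac1{64J}\Big)\le CJ^{1-1/d}.$$
For $d=2$ this says $J^{1/4}\le C$, and for $2<d\le3$ it says $\ln J\le C$. Both are false for large $J$. $\square$
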